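# Lower Bounds on the Code Alphabet with Causal Side Information at the Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of code alphabet is studied for codes over Shannon's *associated* channel, when the underlying channel has $M$ inputs, Gaussian noise, and a $Q$-ary state known causally at the encoder. For $M=2$, two of the $2^Q$ symbols of the associated channel are known to give the best distance spectrum. It is shown that for every $M\ge3$, no number of symbols depending only on $M$ is enough. For additive interference, channels with arbitrarily large $Q$ are constructed in which, at a suitable block length, every largest code with nonzero minimum distance uses $Q/2$ symbols in each position. Two stronger bounds are proved for the general model $Y=f(X,S)+N$. For $M=3$, more than $3^{Q/36}$ symbols can be necessary to exceed one bit per channel use with nonzero minimum distance. For every $M\ge24$, $L\ge2$ and $\epsilon>0$, there is a channel, with a very large state alphabet, on which any $L$ symbols are no better than two and give at most one bit with nonzero minimum distance, whereas the full alphabet gives $\log_2\lfloor M/8\rfloor-\epsilon$ bits. This determines the worst-case rate loss of a bounded code alphabet in the general model to within 3.4 bits.

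## I. Introduction

An encoder that knows the channel state causally can let each input depend on the current state. Shannon [1] described such encoders as ordinary codes for an *associated* channel, whose input symbols are the functions from the state alphabet to the input alphabet. With $M$ inputs and $Q$ states there are $M^Q$ symbols, so a designer must first decide which ones to keep. For capacity, few are needed: Farmanbar and Khandani [2] showed that $(M-1)Q+1$ suffice on the additive white Gaussian noise (AWGN) channel with discrete interference.

Farmanbar, Oveis Gharan and Khandani [3] studied this question for the error probability at high SNR, which is governed by a distance between the symbols. They proved that for $M=2$, every code can be replaced by a code on two symbols without decreasing any distance. This holds for additive interference and for the general model $Y=f(X,S)+N$. For larger $M$, they showed that $M$ symbols suffice if the interference levels are widely spaced. They also gave one computer-verified example, with $M=4$ and $Q=2$, in which four symbols do not suffice. We know of no stronger lower bound. The example leaves open whether some larger function of $M$ would suffice, either exactly or with a small loss in rate.

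In this paper, we show that the two-symbol theorem has no exact extension of this kind, and that in the general model it has no approximate one for large $M$. Call a code *separating* if its minimum distance is nonzero. We construct three families of channels.

1. For every $M\ge3$ and $n\ge2$, there is an additive channel on which every largest separating code of length $n$ uses $Q/2$ symbols in each position. Here the input alphabet depends on $n$, and $Q$ grows with $n$.
2. For every $Q\ge30$, there is a general channel with $M=3$ on which separating codes of rate above one bit exist, but all of them use more than $3^{Q/36}$ symbols. There are only $3^Q$ symbols in total.
3. For every $M\ge24$, $L\ge2$ and $\epsilon>0$, there is a general channel on which no $L$ symbols improve on the best two, although separating codes of rate $\log_2\lfloor M/8\rfloor-\epsilon$ exist. No separating code has rate above $\log_2M$.

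The third is the main result. As in [3], all codes are codes for the associated channel, so the encoder does not use past states.

Separating codes are zero-error codes [4] for the noise-free associated channel, and we use several ideas from that subject. Bracher and Lapidoth [5] determined the zero-error capacity with causal state information when feedback is available. The code in our first example is due to Polak and Schrijver [6]. The second example uses a theorem of Bohman and Holzman [7], and is in the spirit of the satisfiability instances with exponentially long solution paths in [8]. The third builds on the recent construction of OpenAI [9] for multicolor Ramsey numbers of triangles, and on Steiner's extension to odd cycles [10]. These give graphs that have no short odd cycle but carry codes of high rate.

Such a graph does not by itself give a channel. Once $f$ is fixed, all $M^Q$ functions are available to the code designer, including many that correspond to no vertex of the graph. These extra symbols can form triangles even when the graph has large girth. The main new step is to control all of them while $M$ stays fixed and $L$ grows.

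The remaining sections are arranged as follows. Section II gives the channel model, and Section III the design criterion. Section IV treats additive interference. Sections V and VI treat the general model with ternary and $M$-ary input. Section VII concludes the paper. The two code constructions adapted from earlier work are proved in the appendices.

## II. The Channel Model

We consider the channel
$$Y=f(X,S)+N. \tag{1}$$
The input $X$ lies in a set $\mathcal X$ of size $M$, the function $f$ is real-valued, and $N$ is white Gaussian noise of power $\sigma^2$. The states are i.i.d. on a set $\mathcal S$ of size $Q$, and each has positive probability. The channel is *additive* if $\mathcal X,\mathcal S\subset\mathbb R$ and $f(x,s)=x+s$. It is *general* if $f$ is unrestricted, as in [3, Sec. VII].

A *symbol* is a function $t:\mathcal S\to\mathcal X$, and $\mathcal T$ is the set of all symbols. To send $t$ in state $s$, the encoder applies the input $t(s)$. The noise-free outputs of $t$ form the set
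$$\mathcal A_t=\{f(t(s),s):s\in\mathcal S\}.$$
For each state $s$, this set meets $\{f(x,s):x\in\mathcal X\}$. Conversely, any set that meets all of these $Q$ sets contains some $\mathcal A_t$.

A code of length $n$ and size $K$ is a list of $K$ words in $\mathcal T^n$. Its rate is $\frac1n\log K$. Logarithms are to base two, and $[k]=\{1,\dots,k\}$.

## III. The Code Design Criterion

The distance introduced in [3] is
$$d_{\mathsf{SI}}(t,t')=\min\{|y-y'|:y\in\mathcal A_t,\ y'\in\mathcal A_{t'}\}.$$
The squared distance between two codewords is $\sum_i d_{\mathsf{SI}}^2(t_i,t_i')$. At high SNR, one maximizes the minimum distance $d_{\min}$. If $d_{\min}=0$, two messages can produce the same noise-free output, and the error probability does not vanish as $\sigma\to0$.

An *$L$-symbol code* uses at most $L$ different symbols in each position. The symbols may change from one position to another. Let $R^*$ be the supremum of the rates of separating codes, and let $R_L^*$ be the same supremum for $L$-symbol codes. A code of size one counts as separating.

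Let $H$ be the graph on $\mathcal T$ in which $t$ and $t'$ are adjacent when $\mathcal A_t\cap\mathcal A_{t'}=\emptyset$. A code is separating exactly when any two of its words are adjacent in $H$ in some position. Let $u_1,u_2$ be two symbols at the maximum distance.

**Lemma 1.** *The following hold for every channel (1).*

*(a) $R^*\le\log M$. If $R^*>0$, then $R_L^*\ge1$ for all $L\ge2$.*

*(b) If $0<R<R^*$, there is a $\delta>0$ such that, for all large $n$, some code of length $n$ and rate at least $R$ has $d_{\min}^2\ge\delta n$.*

*(c) Suppose that $H$ has no odd cycle of length at most $L$. Then every $L$-symbol code can be replaced by a code over $\{u_1,u_2\}$, of the same length and size, without decreasing any pairwise distance. In particular, $R_L^*\le1$.*

*Proof.* (a) Under a fixed state sequence, the words of a separating code produce different input sequences, so there are at most $M^n$ words. If $R^*>0$, then $d_{\mathsf{SI}}(u_1,u_2)>0$, and $\{u_1,u_2\}^n$ is separating.

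(b) Take a separating code of rate greater than $R$ as an inner code. The Gilbert–Varshamov bound gives outer codes with rate arbitrarily close to one and positive relative Hamming distance. Concatenate, and pad to length $n$.

(c) The symbols used in one position induce a bipartite subgraph of $H$. Replace one side by $u_1$ and the other by $u_2$. Distances within a side were zero, and distances between the sides become maximal. ∎

Part (c) is the argument of [3, Theorem 1], where $H$ itself is bipartite. By part (b), at any rate between $R_L^*$ and $R^*$, the full alphabet gives a squared distance linear in $n$, while every $L$-symbol code has distance zero.

## IV. The $M$-ary Channel with Additive Interference

Fix $M\ge3$. Define $k_0=1$ and $k_j=Mk_{j-1}-1$, so that
$$k_j=\frac{(M-2)M^j+1}{M-1}. \tag{2}$$
Given $n\ge2$, put $k=k_n$, $q=k_{n-1}$ and $a=(M-1)q-1$. Note that $q\ge2$. Consider the additive channel with
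$$\mathcal X=\{0,q,2q,\dots,(M-2)q,\ a\},\qquad \mathcal S=\{0,1,\dots,2k-1\}. \tag{3}$$
The input alphabet is a uniform constellation whose top point has been lowered by one, and $Q=2k$. We first show that every symbol occupies two of the outputs of some state.

**Lemma 2.** *For the channel (3) and every $t\in\mathcal T$, there is an $s\in\mathcal S$ with $|\mathcal A_t\cap(\mathcal X+s)|\ge2$.*

*Proof.* Suppose that $\mathcal A_t$ meets every $\mathcal X+s$ exactly once. Let $y\in\mathcal A_t$ with $a\le y\le2k-1$. Then $y-x\in\mathcal S$ for each $x\in\mathcal X$, and hence
$$y+x'-x\notin\mathcal A_t\quad\text{for all distinct }x,x'\in\mathcal X. \tag{4}$$
The differences $x'-x$ include $q$ and $\pm(jq-1)$ for $1\le j\le M-1$.

The number $s=y+1-(M-2)q$ lies in $\mathcal S$. The set $\mathcal X+s$ consists of $y+1$, $y+q$, and the points $y-(jq-1)$ for $1\le j\le M-2$. By (4), only $y+1$ can lie in $\mathcal A_t$. Therefore $y+1\in\mathcal A_t$.

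Start from $y_0=t(a)+a\in[a,2a]$ and apply this step $q-1$ times, which is allowed because $2a+q-2\le2k-1$. We obtain $y_0+q-1\in\mathcal A_t$, contradicting (4) for $y_0$. ∎

**Theorem 1.** *Let $M\ge3$ and $n\ge2$. For the additive channel (3), the largest separating codes of length $n$ have $Q/2$ words. In each of them, no two words use the same symbol in any position. Moreover, for every $L\ge1$,*
$$R_L^*\le\log M-\log(1+1/L),\qquad\text{whereas}\qquad R^*>\log M-1/n.$$

*Proof.* Let $b_j$ be the largest size of a separating code of length $j$, with $b_0=1$. Take a separating code of length $j$ and size $K$, and fix a position. For any output $y$, at most $b_{j-1}$ words have a symbol $t$ with $y\in\mathcal A_t$ in that position. Indeed, these words must be separated by the other positions.

Suppose that a symbol $t$ occurs $\mu\ge1$ times in that position. Take the state $s$ given by Lemma 2, and sum the preceding count over $y\in\mathcal X+s$. Every word is counted at least once, and $\mu$ words are counted at least twice. Thus
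$$K+\mu\le Mb_{j-1}. \tag{5}$$
By induction, $b_j\le k_j$. If $j=n$ and $K=k_n$, then (5) forces $\mu=1$. Appendix A gives a separating code of length $n$ and size $k_n=Q/2$. This proves the first two statements. It also gives the bound on $R^*$, since $k_n>M^n/2$.

The same count applies within the class of $L$-symbol codes, where some symbol has $\mu\ge K/L$. Such a code of length $j$ therefore has at most $(ML/(L+1))^j$ words. ∎

As an example, take $M=3$ and $n=2$. Then $\mathcal X=\{0,2,3\}$ and $\mathcal S=\{0,\dots,9\}$. Five messages can be separated in two channel uses, but only by using five symbols in each position. For general $n$, Theorem 1 gives $R_L^*<R^*$ whenever $L\le n$, so longer codes do not remove the need for many symbols.

## V. The General Ternary Channel

We now show that the number of symbols needed in the general model can be exponential in $Q$. A channel with $M=3$ is specified by listing a triple of outputs for each state. Our outputs are the pairs $(j,e)\in[J]\times\mathbb Z_9$, represented by distinct integers. We view each *layer* $\{j\}\times\mathbb Z_9$ as a regular nonagon. The triples are:

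- the 30 acute triangles of each layer;
- for each $j<J$, the six triples $\{(j,e),(j,e'),(j+1,e'')\}$ in which $\{e,e'\}$ is one of $\{2,6\},\{5,0\},\{8,3\}$, and $e''\in\{5,0\}$.

There are $36J-6$ triples. Call a set of outputs *splitting* if both it and its complement meet every triple. If $t$ has a neighbor in $H$, then $\mathcal A_t$ is splitting.

Index the arcs of four or five consecutive points of $\mathbb Z_9$ by $h\in\mathbb Z_{18}$:
$$B_{2i}=\{i+1,\dots,i+4\},\qquad B_{2i+1}=\{i+1,\dots,i+5\}.$$
The complement of $B_h$ is $B_{h+9}$. One of $B_h,B_{h'}$ contains the other exactly when $h-h'\in\{0,\pm1\}$.

**Lemma 3.** *A set is splitting if and only if its layers are arcs $B_{h_1},\dots,B_{h_J}$ such that, for $j<J$,*
$$h_j\in\{3,9,15\}\Rightarrow h_{j+1}=0,\qquad h_j\in\{0,6,12\}\Rightarrow h_{j+1}=9. \tag{6}$$

*Proof.* A set of vertices of the nonagon contains no acute triangle exactly when its convex hull misses the center. This means that it lies within five consecutive vertices. If this holds for a set and for its complement, the larger of the two is an arc of five points. Hence the triples of the first kind require precisely that each layer be some $B_h$.

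The pairs $\{2,6\},\{5,0\},\{8,3\}$ are contained in $B_h$ exactly for $h=3,9,15$, respectively. They are disjoint from $B_h$ exactly for $h=12,0,6$, respectively. If one of them is contained in layer $j$ of the set, the triples of the second kind require $\{5,0\}$ to be disjoint from layer $j+1$. If one of them is disjoint from layer $j$, they require $\{5,0\}$ to be contained in layer $j+1$. This is (6). ∎

**Lemma 4.** *For this channel, $H$ has an odd cycle, and every odd cycle has length at least $3^{J+1}$.*

*Proof.* The solutions of (6) are connected under moves that change one $h_j$ by $\pm1$. We see this by induction on the number of layers. Given $h_1,\dots,h_j$, the allowed values of $h_{j+1}$ form a single point or all of $\mathbb Z_{18}$, so they are connected. Two prefixes that differ by one move have an allowed value in common, since no two multiples of 3 are consecutive.

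For each splitting set $B$, choose a symbol $t_B$ whose outputs lie in $B$. If $B\subseteq B'$ are splitting, then $t_B$ and $t_{B'}$ are both adjacent to $t_{\overline{B'}}$. By connectedness, a walk of even length joins $t_B$ to $t_{\overline B}$. These two symbols are adjacent, so $H$ has an odd cycle.

Now let $t_1,\dots,t_g$ be any odd cycle, extended periodically. Let $D_i=\mathcal A_{t_i}$ for odd $i$, and let $D_i$ be the complement of $\mathcal A_{t_i}$ for even $i$. These sets are splitting, consecutive ones are nested, and $D_{i+g}=\overline{D_i}$. As $i$ runs through $2g$ steps, each $h_j$ therefore makes a closed walk on $\mathbb Z_{18}$ with steps $0,\pm1$ and with $h_j(i+g)=h_j(i)+9$. In particular, it visits every value.

Call a time interval a *crossing* of $h_j$ if $h_j$ equals 0 at one end, 9 at the other, and neither in between. Crossings of $h_j$ have disjoint interiors, and each takes at least nine steps. There are at least two crossings of $h_1$ per period.

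During a crossing, $h_j$ passes through $0,3,6,9$ or through $0,15,12,9$, in this order or its reverse. By (6), $h_{j+1}$ makes at least three crossings in that interval. Hence $h_J$ makes at least $2\cdot3^{J-1}$ crossings per period, and $2g\ge18\cdot3^{J-1}$. ∎

**Theorem 2.** *For every $Q\ge30$, there is a general channel with $M=3$ and $Q$ states such that $R^*>1$, but $R_L^*=1$ for all $2\le L\le3^{Q/36}$.*

*Proof.* Take $J=\lfloor(Q+6)/36\rfloor$, and repeat triples to obtain exactly $Q$ states. Lemmas 3 and 4 are unaffected by repetition.

Bohman and Holzman [7] proved that the complement of every odd cycle has Shannon capacity greater than two. That is, for some $n$, there are more than $2^n$ words of length $n$ over the cycle, any two of which are adjacent in some position. Since $H$ contains an odd cycle, $R^*>1$. Since $3^{J+1}>3^{Q/36}$, Lemmas 1 and 4 give $R_L^*=1$. ∎

## VI. The General $M$-ary Channel

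The rate gaps proved so far are small when $L$ is large. In this section, we construct channels on which the gap is almost as large as possible, for fixed $M$ and arbitrary $L$. We first describe an operation on graphs. We then show that it lengthens odd cycles even among certain generalized vertices. Finally, we build a channel in which every useful symbol gives a generalized vertex.

### A. Tree Lifts

All graphs are finite and simple. A *$G$-code* is a set of words of equal length over the vertices of $G$, any two of which are adjacent in some position.

Suppose that each vertex $v$ of a graph $G'$ is placed at a node $\nu(v)$ of a finite rooted tree. Let $V_c$ be the set of vertices placed at the node $c$. Let $T_c$ be the set of those placed at $c$ or its descendants. An edge-preserving map $\pi:G'\to G$ is a *tree lift* if there is a placement with the following properties.

- **(T1)** The map $\pi$ is constant on each $V_c$.
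- **(T2)** If $v$ and $v'$ are adjacent, one of $\nu(v),\nu(v')$ is a proper ancestor of the other.
- **(T3)** For each vertex $v$ and each child $b$ of $\nu(v)$, the map $\pi$ is constant on the neighbors of $v$ in $T_b$.

**Lemma 5.** *If there is a $G$-code of rate $R>0$, then for every $\epsilon>0$ there are a tree lift $G'\to G$ and a $G'$-code of rate greater than $R-\epsilon$.*

Lemma 5 recasts the constructions of [9] and [10], and we claim no novelty for it. Since we need the properties (T1)–(T3), we give a full proof in Appendix B.

### B. Generalized Vertices

Let $G$ have vertex set $V$. A *generalized vertex* is a family $\mathcal I$ of subsets of $V$ such that:

- $\mathcal I$ contains $\emptyset$ and is closed under taking subsets;
- $V$ is not a union of eight members of $\mathcal I$.

The members of $\mathcal I$ are called *small*, and the other subsets *large*. An ordinary vertex $z$ is the special case in which the large sets are those containing $z$.

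Two generalized vertices are *adjacent* if every set that is large for the first is joined by an edge to every set that is large for the second. A generalized vertex may be adjacent to itself. Let $g(G)\ge1$ be the least odd length of a closed walk of generalized vertices, or $\infty$ if there is none.

For a given generalized vertex, let $\kappa(U)$ be the least number of small sets that cover $U$, possibly $\infty$. The function $\kappa$ is subadditive, and $\kappa(V)\ge9$. A set $U$ is large exactly when $\kappa(U)\ge2$.

The next lemma shows that adjacent generalized vertices behave like ordinary ones with respect to any label that the edges preserve.

**Lemma 6.** *Let $\mathcal I,\mathcal I'$ be adjacent generalized vertices, and let $U,U'\subseteq V$ satisfy $\kappa(U)\ge4$ and $\kappa'(U')\ge3$. Let $\phi:U\to\Lambda$ and $\phi':U'\to\Lambda$ be maps to a finite set, with $\phi(v)=\phi'(v')$ whenever $v\in U$ and $v'\in U'$ are adjacent. Then there is a $\lambda\in\Lambda$ such that, for all $Z\subseteq\Lambda$,*
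$$\phi^{-1}(Z)\text{ is large for }\mathcal I\iff\lambda\in Z\iff\phi'^{-1}(Z)\text{ is large for }\mathcal I'.$$

*Proof.* Let $\mathcal F$ and $\mathcal F'$ be the families of sets $Z$ that satisfy the left and right conditions. Then
$$Z\in\mathcal F\ \Rightarrow\ \overline Z\notin\mathcal F'\ \Rightarrow\ Z\in\mathcal F'\ \Rightarrow\ \overline Z\notin\mathcal F\ \Rightarrow\ Z\in\mathcal F.$$
The first and third implications hold because no edge joins preimages of disjoint sets. The second and fourth hold because neither $U'$ nor $U$ is covered by two small sets. Thus $\mathcal F=\mathcal F'$, and this family contains exactly one set from each complementary pair. It is also closed under taking supersets.

If $Z_1,Z_2\in\mathcal F$, then $Z_1\cap Z_2\in\mathcal F$. Otherwise the preimages of $\overline{Z_1}$, $\overline{Z_2}$ and $Z_1\cap Z_2$ would be three small sets covering $U$. Hence $\mathcal F$ is an ultrafilter on a finite set, and consists of the sets containing one point $\lambda$. ∎

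Note that $\lambda$ is determined by $(\mathcal I,\phi)$ alone, and also by $(\mathcal I',\phi')$ alone. We can therefore apply Lemma 6 along a walk of any length without accumulating a loss in $\kappa$. This is what will keep $M$ independent of $L$.

**Lemma 7.** *Let $\pi:G'\to G$ be a tree lift, and let $(\mathcal I_j)_{j\in\mathbb Z_g}$ be a closed walk of generalized vertices of $G'$, with $g\ge3$. Then there is a vertex $z$ of $G$ such that $\pi^{-1}(z)$ is large for two different indices $j$.*

*Proof.* Write $\kappa_j$ for the covering function of $\mathcal I_j$. Choose a deepest node $c$ such that
$$\kappa_j(T_c)\ge5\quad\text{for all }j.$$
The root satisfies this condition, so $c$ exists. If $V_c$ is large for two indices, we are done by (T1). Otherwise there is an index $j_0$ such that $V_c$ is small for all $j\ne j_0$. Put $D=T_c\setminus V_c$. Then $\kappa_j(D)\ge4$ for $j\ne j_0$.

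*Step 1: All indices but one select the same child of $c$.* Label each vertex of $D$ by the child of $c$ whose subtree contains it. By (T2), edges inside $D$ preserve this label. Apply Lemma 6, with $U=U'=D$, to each consecutive pair among $j_0+1,\dots,j_0+g-1$. There is at least one such pair, and all pairs yield the same child $b$. Thus $D\setminus T_b$ is small for every $j\ne j_0$, and $\kappa_j(T_b)\ge3$ for these $j$.

By the choice of $c$, some index $i$ has $\kappa_i(T_b)\le4$. Take $i=j_0$ if $j_0$ has this property. In either case,
$$\kappa_i(T_b)\le4,\qquad \kappa_j(T_b)\ge3\quad\text{for all }j\ne i. \tag{7}$$

*Step 2: The vertices above $b$ are hard to cover for the index $i$.* Let $U$ be the set of vertices placed at proper ancestors of $b$. Let $O$ be the set of vertices outside $U\cup T_b$. By (T2), no edge joins $O$ to $T_b$. Since $T_b$ is large for $\mathcal I_{i+1}$, the set $O$ is small for $\mathcal I_i$. By (7),
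$$\kappa_i(U)\ge9-4-1=4.$$

*Step 3: Both neighbors of $i$ select the same vertex of $G$.* For $v\in U$, the set $T_b$ lies in the subtree of a single child of $\nu(v)$. By (T3), all neighbors of $v$ in $T_b$ have the same image under $\pi$. Call it $\phi(v)$, and choose $\phi(v)$ arbitrarily if there are no such neighbors.

Apply Lemma 6 with $\phi$ on $U$ and $\pi$ on $T_b$, first to $\mathcal I_i,\mathcal I_{i+1}$ and then to $\mathcal I_i,\mathcal I_{i-1}$. Both applications yield the same vertex $z$, because it is determined by $(\mathcal I_i,\phi)$. Hence $\pi^{-1}(z)$ is large for the indices $i-1$ and $i+1$. These are different because $g\ge3$. ∎

**Lemma 8.** *If $\pi:G'\to G$ is a tree lift, then $g(G')\ge g(G)+2$.*

*Proof.* Take a closed walk of generalized vertices of $G'$ of odd length $g$. If $g\ge3$, let $z$ and the two indices be given by Lemma 7. The set $\pi^{-1}(z)$ contains no edge, so these indices are not cyclically consecutive. This excludes $g=3$. It also excludes $g=1$, since a loop traversed three times is a closed walk of length three.

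Project the walk to $G$ by declaring a set small when its preimage is small. Since $\pi$ preserves edges, this is a closed walk of generalized vertices of $G$. At the two chosen indices, every set containing $z$ is large. We may therefore replace both terms by the ordinary vertex $z$ and keep all adjacencies.

The walk now splits at $z$ into two closed walks, each of length at least two. One of them has odd length, which is at most $g-2$. ∎

### C. The Channel

Let $G$ be a graph with a proper coloring by $r$ colors, where $8r\le M$. Define a channel with $\mathcal X=[M]$ as follows. A state is an $M$-tuple $s=(I_1,\dots,I_M)$ of independent sets of $G$ whose union is $V$. Repeated and empty sets are allowed. Represent the independent sets by distinct integers, and put
$$f(x,s)=I_x. \tag{8}$$

**Lemma 9.** *For the channel (8), every $G$-code gives a separating code of the same length and size. Every odd cycle of $H$ has length at least $g(G)$.*

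*Proof.* For $v\in V$, let $t_v(s)$ be the least $x$ with $v\in I_x$. Every output of $t_v$ contains $v$. No independent set contains two adjacent vertices, so $v\mapsto t_v$ maps edges of $G$ to edges of $H$. This proves the first statement.

Now let $t$ be any symbol that has a neighbor in $H$. Say that $t$ *misses* $U\subseteq V$ if $U$ is contained in an independent set that is not in $\mathcal A_t$. Subsets of missed sets are missed. The empty set is missed, because $t$ has a neighbor.

Some color class $C_t$ is not a union of eight missed sets. Otherwise $V$ would be covered by $8r\le M$ independent sets outside $\mathcal A_t$. After repeating one of them as needed, we would have a state none of whose outputs is in $\mathcal A_t$, which is impossible. It follows that
$$\mathcal I_t=\{U\subseteq V: t\text{ misses }U\cap C_t\}$$
is a generalized vertex.

Let $t,t'$ be adjacent in $H$, and let $U,U'$ be large for $\mathcal I_t,\mathcal I_{t'}$, respectively. If no edge joined $U$ to $U'$, the set
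$$I=(U\cap C_t)\cup(U'\cap C_{t'})$$
would be independent. Since $t$ does not miss $U\cap C_t$, we would have $I\in\mathcal A_t$. Likewise $I\in\mathcal A_{t'}$, a contradiction. Thus $\mathcal I_t$ and $\mathcal I_{t'}$ are adjacent. Every cycle of $H$ therefore gives a closed walk of generalized vertices of the same length. ∎

**Theorem 3.** *For every $M\ge24$, $L\ge2$ and $\epsilon>0$, there is a general channel with $M$ inputs and finitely many states such that*
$$R_L^*=1\qquad\text{and}\qquad R^*>\log\lfloor M/8\rfloor-\epsilon.$$
*On this channel, every $L$-symbol code can be replaced by a code over two fixed symbols without decreasing any pairwise distance.*

*Proof.* Put $r=\lfloor M/8\rfloor\ge3$, and assume without loss of generality that $\epsilon<1$. The complete graph on $r$ vertices has a code of length one and rate $\log r$. Apply Lemma 5 successively $L$ times, each time with loss less than $\epsilon/L$.

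The resulting graph $G$ has a code of rate greater than $\log r-\epsilon$. The composition of the lifts is a proper $r$-coloring of $G$. By Lemma 8, $g(G)\ge2L+1$.

Consider the channel (8) for this graph. Lemma 9 gives the bound on $R^*$ and shows that $H$ has no odd cycle of length at most $L$. The remaining statements follow from Lemma 1. ∎

As an example, take $M=1024$ and any $L$. There is a channel on which every $L$-symbol code of rate above one bit has minimum distance zero, while unrestricted codes of rate 6.99 bits have $d_{\min}^2$ linear in the block length.

By Lemma 1(a), no channel with $M\ge2$ has $R^*-R_L^*>\log M-1$ when $L\ge2$. Hence, for all $M\ge24$ and $L\ge2$,
$$\log\lfloor M/8\rfloor-1\ \le\ \sup\,(R^*-R_L^*)\ \le\ \log M-1, \tag{9}$$
where the supremum is over all general channels with $M$ inputs. Neither bound depends on $L$. They differ by three bits when $8$ divides $M$, and by less than 3.4 bits in all cases.

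### D. Comparison with the Additive Channel

The general model is necessary for a loss of this size. Erdős and Lovász [11] showed that, for any set of $M$ real numbers, the real line can be colored with $\Omega(M/\log M)$ colors so that every translate of the set meets every color. On an additive channel, each color then contains some $\mathcal A_t$, and the corresponding symbols are pairwise adjacent in $H$. Therefore
$$R^*-R_M^*\le\log\log M+O(1)$$
for additive interference. Theorem 1 shows that the loss on additive channels can nevertheless be positive for every $L$.

## VII. Conclusion

We showed that the two-symbol theorem of [3] is special to binary input. For every $M\ge3$, a largest separating code for an additive channel can require $Q/2$ symbols. In the general model, ternary input can require exponentially many symbols. For $M\ge24$ in that model, a code alphabet of any prescribed size can lose $\log M-O(1)$ bits, which is the largest possible loss up to the additive constant.

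The state alphabets in Theorem 3 are extremely large, and we have not tried to reduce them. We have also not determined whether the worst-case loss stays bounded away from zero as $L\to\infty$ for additive channels with fixed $M$, or for general channels with $3\le M<24$.

## Appendix A: A Code of Size $Q/2$ for the Additive Channel

The word pattern below is that of Polak and Schrijver for circular graphs [6, Ch. 9]. We use the notation of Section IV, where $k=Mq-1$.

Modulo $k$, consecutive points of $\mathcal X$ are at most $q$ apart. For each $v\in\mathbb Z_k$, there is therefore a symbol $t_v$ whose outputs lie in $\{v,\dots,v+q-1\}$ modulo $k$. The symbols $t_v,t_{v'}$ are adjacent in $H$ if the residue of $v-v'$ lies in $[q,k-q]$. Consider the $k$ words
$$(t_v,t_{Mv},\dots,t_{M^{n-1}v}),\qquad v\in\mathbb Z_k.$$
For $0<v<k$, let $v_j$ be the residue of $M^jv$. Since $\gcd(M,k)=1$, we have $0<v_j<k$. By linearity, it suffices to show that $v_j\in[q,k-q]$ for some $0\le j<n$.

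Suppose not, and write $Mv_j=e_jk+v_{j+1}$. If $v_j<q$, then $e_j=0$. If $v_j>k-q$, then $e_j=M-1$. Hence $M^nv=Ek+v_n$, where $M-1$ divides $E$. By (2), $(M-2)M^n=(M-1)k-1$, so
$$(M-2)v_n+v=(M-1)kv-(M-2)Ek.$$
The right side is a multiple of $(M-1)k$. The left side lies strictly between $0$ and $(M-1)k$. This contradiction shows that the code is separating.

## Appendix B: Proof of Lemma 5

Let $z^1,\dots,z^K$ be a $G$-code of length $n$, with $K\ge2$. Following the method of [9] and [10], we combine a guessing rule with well-separated sets of positions.

*The guessing rule.* There are an integer $h$, depending only on $K$, and maps $F,F':[K]^h\to[K]^h$ such that for all $x,y\in[K]^h$,
$$F(y)_j=x_j\quad\text{or}\quad F'(x)_j=y_j\qquad\text{for some }j. \tag{10}$$
This is the hat-guessing strategy for complete bipartite graphs from [12].

To construct it, list all functions $[K]^{K-1}\to[K]$ as $\psi_1,\dots,\psi_h$, and put $F(y)_j=\psi_j(y_1,\dots,y_{K-1})$. Given $x$, call $u\in[K]^{K-1}$ *bad* if $\psi_j(u)\ne x_j$ for all $j$. There are at most $K-1$ bad vectors, since some $\psi_j$ maps any $K$ given distinct vectors onto $[K]$. Let $F'(x)_j$ be the $j$th coordinate of the $j$th bad vector, or 1 if there is no $j$th bad vector. If $(y_1,\dots,y_{K-1})$ is not bad, the first alternative in (10) holds. Otherwise the second holds.

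*The outer words.* Let $m$ be a large multiple of $K$. For $w\in[K]^m$, put $P_i(w)=\{a\in[m]:w_a=i\}$. At least $K^m/(m+1)^K$ words satisfy $|P_i(w)|=m/K$ for all $i$.

For a set $P\subseteq[m]$ of size $m/K$, fewer than $m^{2h}$ other sets $P'$ of this size have $|P\setminus P'|<h$. Color these sets greedily with $m^{2h}$ colors so that any two such sets $P,P'$ get different colors. Among the words above, let $W$ consist of those with the most common sequence of colors of $P_1(w),\dots,P_K(w)$. Then
$$|W|\ge K^m(m+1)^{-K(2h+1)}. \tag{11}$$
For $w,w'\in W$ and any $i$, either $P_i(w)=P_i(w')$, or each of these sets has at least $h$ elements outside the other.

*The guesses.* Fix a linear order on the subsets of $[m]$. For $w\in W$, $a\in[m]$ and $P'\subseteq[m]$, we define $\gamma(w,a,P')\in[K]$. Put $P=P_{w_a}(w)$. Suppose that $P\setminus P'$ and $P'\setminus P$ both have at least $h$ elements, and let $D$ and $D'$ consist of their first $h$ elements, respectively. If $a$ is the $j$th element of $D$, put
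$$\gamma(w,a,P')=\begin{cases}F(w|_{D'})_j,&P<P',\\ F'(w|_{D'})_j,&P>P'.\end{cases}$$
In all other cases, put $\gamma(w,a,P')=1$.

*The graph.* The vertices of $G'$ are the triples $(w,a,l)\in W\times[m]\times[n]$. Let $\pi(w,a,l)$ be the $l$th letter of $z^{w_a}$. Join $(w,a,l)$ and $(w',a,l)$, where $i=w_a<w'_a$, if all of the following hold:

1. $P_j(w)=P_j(w')$ for all $j<i$;
2. $w'_a=\gamma(w,a,P_i(w'))$;
3. the two images under $\pi$ are adjacent in $G$.

There are no other edges. By condition 3, $\pi$ preserves edges. Place $(w,a,l)$ at the node
$$\big((a,l),P_1(w),\dots,P_{w_a-1}(w)\big)$$
of the tree formed by these sequences and their prefixes, with the empty sequence as root.

A node determines $l$, and its length determines $w_a$. This gives (T1). Condition 1 gives (T2). For (T3), a child of the node of $(w,a,l)$ is obtained by appending a set $P'$. Every neighbor $(w',a,l)$ in the subtree of that child has $w'_a=\gamma(w,a,P')$, by condition 2. All these neighbors have the same image.

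*The code.* Assign to $w\in W$ the word of length $mn$ whose letter in position $(a,l)$ is $(w,a,l)$. Let $w\ne w'$, and let $i$ be the least index with $P_i(w)\ne P_i(w')$. Name the two words so that $P=P_i(w)$ precedes $P'=P_i(w')$, and let $D,D'$ be as above. By the choice of $i$, we have $w_a=i<w'_a$ on $D$, and $w'_a=i<w_a$ on $D'$.

Apply (10) to $x=w'|_D$ and $y=w|_{D'}$. It gives either an $a\in D$ with $w'_a=\gamma(w,a,P')$, or an $a\in D'$ with $w_a=\gamma(w',a,P)$. Conditions 1 and 2 hold at this $a$, with the roles of $w$ and $w'$ exchanged in the second case. Since $w_a\ne w'_a$, the words $z^{w_a}$ and $z^{w'_a}$ are adjacent in some position $l$. This gives condition 3.

We have obtained a $G'$-code of length $mn$ and size $|W|$. By (11), its rate tends to $\frac1n\log K$ as $m\to\infty$. ∎
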